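# A Short Proof of the FPTAS for Minimizing a Class of Low-Rank Quasi-Concave Functions over a Convex Set

Claude

*Autonomous unpublished manuscript*

**Abstract**

Goyal and Ravi gave a fully polynomial time approximation scheme (FPTAS) that returns a near-optimal extreme point for a class of quasi-concave minimization problems. The objective is a monotone function of a constant number of positive linear forms, with at most polynomial growth under scaling. The feasible set is compact and convex, and admits efficient linear optimization. We give a short, self-contained proof of their theorem under the same assumptions. The algorithm minimizes a weighted sum of the linear forms for each weight vector in a fixed geometric grid and keeps the best solution. Its analysis consists of one separating hyperplane and one rounding step, with no case distinctions, gradients or binary search.

**Key words:** Quasi-concave minimization; approximation schemes; weighted sums; convex Pareto sets.

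## 1 Introduction

This paper concerns the approximate minimization of a quasi-concave function that depends on only a few linear forms. We begin with the two notions involved.

**Definition 1.1** *A real function $f$ is* quasi-concave *on a convex set $P$ if $\{x\in P \mid f(x)\ge\lambda\}$ is convex for every $\lambda\in\mathbb R$. Equivalently, $f(\bar x)\ge\min_j f(x_j)$ whenever $\bar x$ is a convex combination of finitely many points $x_j\in P$.*

**Definition 1.2** *A function $f:\mathbb R^n\to\mathbb R$ has* rank at most $k$ *if $f(x)=g(a_1^Tx,\dots,a_k^Tx)$ for some $g:\mathbb R^k\to\mathbb R$ and $a_1,\dots,a_k\in\mathbb R^n$.*

The standard example is a product of $k$ positive linear forms. Minimizing it over a polytope is NP-hard already for $k=2$ (Matsui [8]), and Kern and Woeginger [7] give an FPTAS for that case. Goyal and Ravi [3, Theorem 2.7] give an FPTAS for every constant rank under the assumptions of Section 1.1. It returns an extreme point, so it also applies to 0-1 problems. Their algorithm performs a binary search on the objective value. At each trial value it discretizes a level surface of $g$ and solves a linear problem for the gradient at each of the resulting points. It needs oracles for $\nabla g$ and for inverting $g$ in one coordinate, and its analysis takes six lemmas.

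Mittal and Schulz [9] reach extreme point solutions over polytopes by a second route, which we also follow. They use an *approximate convex Pareto set*: a set of solutions whose convex combinations nearly dominate every feasible point in all $k$ linear forms. Quasi-concavity then makes the best member of the set nearly optimal. That deduction is short, and the work lies in constructing the set. The constructions closest to ours, which build on Papadimitriou and Yannakakis [11], are the following.

1. Diakonikolas and Yannakakis [2] (see also [1]) give the construction used in [9]. It has two levels. The outer level enumerates rescalings of the linear forms, one of which brings the coordinates of a given solution within a factor two of each other. The inner level enumerates a net of weights for each rescaling, and its error is analyzed for such balanced solutions.
2. Helfrich, Herzel, Ruzika and Thielen [5] use a single geometric grid of weights. A sequence of lemmas first moves weights with very small entries into a cone defined by conditions on all proper subsets of the coordinates. The weights are then rounded to the grid. A separation argument [6, Proposition 2.9] turns the result into an approximate convex Pareto set.
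3. Nemesch, Ruzika, Thielen and Wittmann [10] grow an inner polyhedral approximation adaptively. This requires facet enumeration, bounds on the encoding length of the facets, and a grid argument to bound the number of iterations.

The last two constructions also allow the linear forms to vanish, a generality that the theorem of [3] does not require.

Our contribution is a simpler analysis. The geometric grid of weights appears in [5], the use of separation in [1, 6], and the final use of quasi-concavity in [9]. The step we have not seen elsewhere is the treatment of small weights: we scale the separating vector, *add one to every coordinate*, and round up. This handles zero, small and large weights in a single line, inequality (2.2). It replaces the enumeration of rescalings, the cone construction and the facet enumeration above. No result on Pareto sets is invoked, and the only outside fact behind the approximation guarantee is the separating hyperplane theorem.

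### 1.1 Model and Assumptions

Inequalities between vectors are coordinatewise, and $\mathbf 1$ is the all-ones vector. Let $P\subset\mathbb R^n$ be nonempty, compact and convex, and let $k$ be a constant. We wish to minimize over $P$ a function

$$f(x)=g(A^Tx),\qquad A=[a_1\ \cdots\ a_k],\qquad g:\mathbb R^k\to\mathbb R_+,$$

that is quasi-concave on $P$. The matrix $A$ is given, and $g$ is evaluated by an oracle. We assume the following.

**(P1)** $g(y)\le g(y')$ whenever $0\le y\le y'$.

**(P2)** There is a constant $c$ such that $g(\alpha y)\le\alpha^c g(y)$ for all $y\ge0$ and $\alpha\ge1$.

**(P3)** Each form $a_i^Tx$ is positive on $P$.

These are the conditions of [3], except that (P1) is stated there as $\nabla g\ge0$, which implies our version. Increasing $c$ preserves (P2), so we take $c$ to be a positive integer.

Let $\ell_i$ and $u_i$ be the minimum and maximum of $a_i^Tx$ over $P$. By (P3) and compactness, $\ell_i>0$. We use the same two computational conventions as [3].

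**(M1)** An extreme point of $P$ minimizing a given linear function can be found in polynomial time.

**(M2)** The numbers $|\log\ell_i|$ and $|\log u_i|$ are polynomially bounded in the input size.

In [3], the set $P$ is presented by a separation oracle. Convention (M1) is used there in Step 3(b)i of the algorithm together with the final recovery of an extreme point of $P$, and (M2) is used to bound the size of the grid. Both hold for a rational polytope given by a separation oracle and a bound on the encoding length of its defining inequalities. Indeed, the vertices then have polynomial encoding length, and an optimal vertex can be computed in oracle-polynomial time [4, Chapter 6]. For a general convex set, whose extreme points may be irrational, exact linear minimization is a primitive operation, here as in [3]. Remark 2.4 covers inexact minimization.

We use separation in the following standard form.

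**Proposition 1.3** *Let $p,y_1,\dots,y_r\in\mathbb R^k$, with $r\ge1$. If no convex combination $\bar y$ of the $y_j$ satisfies $\bar y\le p$, then there is a nonzero $v\ge0$ with $v^Tp<v^Ty_j$ for all $j$.*

*Proof:* The compact convex set $\operatorname{conv}\{y_1,\dots,y_r\}$ is disjoint from the closed convex set $\{z\mid z\le p\}$, so a hyperplane separates them strictly [12, Section 11]. Thus some $v\ne0$ satisfies $v^Tz<v^Ty_j$ for all $z\le p$ and all $j$. Letting $z_i\to-\infty$ shows that $v_i\ge0$. ∎

**Outline.** Section 2 states the algorithm and proves the theorem. Section 3 derives the consequences for 0-1 problems.

## 2 $(1+\epsilon)$-Approximation Algorithm

Compute all $\ell_i$ and $u_i$ by solving $2k$ linear problems, and let $R=\max_i u_i/\ell_i$. Replace $a_i$ by $a_i/\ell_i$ and $g(y)$ by $g(\ell_1y_1,\dots,\ell_ky_k)$. This change of units preserves $f$ and (P1)–(P3), and gives

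$$\mathbf 1\le A^Tx\le R\,\mathbf 1\qquad\text{for all }x\in P. \tag{2.1}$$

The algorithm is shown in Figure 1.

---

**Input:** An instance satisfying (2.1), and $0<\epsilon\le1$.

1. Let $m=\lceil 4c/\epsilon\rceil$ and $q=1+1/m$. Let $\Gamma=\{1,q,\dots,q^N\}$, where $N$ is the least integer with $q^N\ge mkR+1$.
2. For each $w\in\Gamma^k$, find an extreme point $x_w$ of $P$ that minimizes $w^TA^Tx$ over $P$. Proportional vectors $w$ share one computation.
3. Return a point $x_w$ with the least value of $f$.

---

Figure 1: **The weight-grid algorithm**

We first show that the computed points form an approximate convex Pareto set.

**Lemma 2.1** *For every $x\in P$, some convex combination $\bar x$ of the points $x_w$ satisfies $A^T\bar x\le q^2A^Tx$.*

*Proof:* Write $y=A^Tx$ and $y_w=A^Tx_w$. If the claim fails, Proposition 1.3 gives a nonzero $v\ge0$ such that

$$q^2\,v^Ty<v^Ty_w\qquad\text{for all }w\in\Gamma^k.$$

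Since $v^Ty>0$, we may scale $v$ so that $v^Ty=m\,\mathbf 1^Ty$. By (2.1), each coordinate then satisfies $0\le v_i\le v^Ty\le mkR$. Hence rounding each coordinate of $v+\mathbf 1$ up to a power of $q$ gives a vector $w\in\Gamma^k$ with $v\le w\le q(v+\mathbf 1)$. For this $w$,

$$v^Ty_w\;\le\;w^Ty_w\;\le\;w^Ty\;\le\;q\,(v^Ty+\mathbf 1^Ty)\;=\;q^2\,v^Ty. \tag{2.2}$$

The first and third inequalities use $y_w,y\ge0$, the second is the optimality of $x_w$, and the equality is the scaling of $v$. This contradicts the choice of $v$. ∎

Next we count the linear problems.

**Lemma 2.2** *Step 2 solves at most $k(N+1)^{k-1}$ linear problems, where $N\le\lceil 2m\ln(mkR+1)\rceil$. Under (M1) and (M2), the algorithm runs in time polynomial in the input size and $1/\epsilon$.*

*Proof:* Dividing $w\in\Gamma^k$ by its smallest coordinate gives a vector in $\Gamma^k$ with some coordinate equal to $1$. There are at most $k(N+1)^{k-1}$ such vectors. The bound on $N$ follows from $\ln q\ge1/(2m)$, and it is polynomial by (M2). Each weight is a fraction $(m+1)^j/m^j$ with $O(N\log m)$ bits, so each linear problem takes polynomial time by (M1). Step 3 evaluates $g$ once per linear problem. ∎

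The theorem of Goyal and Ravi now follows.

**Theorem 2.3** *Let $k$ be a constant, and let $f(x)=g(A^Tx)$ be quasi-concave on a nonempty compact convex set $P$ and satisfy (P1)–(P3). In the model (M1)–(M2), for every $0<\epsilon\le1$, the algorithm of Figure 1 returns an extreme point $\hat x$ of $P$ with*

$$f(\hat x)\le(1+\epsilon)f(x)\qquad\text{for all }x\in P,$$

*in time polynomial in the input size and $1/\epsilon$.*

*Proof:* The output is an extreme point by construction, and Lemma 2.2 bounds the running time. Given $x\in P$, take $\bar x$ from Lemma 2.1. Quasi-concavity, (P1) and (P2), in that order, give

$$f(\hat x)=\min_w f(x_w)\;\le\;f(\bar x)=g(A^T\bar x)\;\le\;g(q^2A^Tx)\;\le\;q^{2c}f(x).$$

Finally, $q^{2c}\le e^{2c/m}\le e^{\epsilon/2}\le1+\epsilon$. ∎

The bound on the number of linear problems is no worse than that of [3]. For fixed $k$ and $c$, Lemma 2.2 gives

$$O\!\left(\Big(\frac1\epsilon\log\frac{2R}{\epsilon}\Big)^{k-1}\right),$$

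which is $O(\epsilon^{-k}(\log 2R)^{k-1})$ because $(\log(2/\epsilon))^{k-1}=O(1/\epsilon)$. The bound in [3, Lemma 2.6] has order $\epsilon^{-k}(\log R)^{k-1}$ times a further logarithmic factor from the binary search.

**Remark 2.4** Suppose Step 2 only finds points $x_w\in P$ within a factor $\beta\ge1$ of optimal for their linear problems. The second inequality of (2.2) then acquires a factor $\beta$. The same proofs, with $\beta q^2$ in place of $q^2$, give $f(\hat x)\le\beta^c(1+\epsilon)f(x)$ for all $x\in P$. The output is an extreme point whenever the points $x_w$ are.

## 3 Applications to 0-1 Combinatorial Problems

Let $S\subseteq\{0,1\}^n$ be nonempty and let $P=\operatorname{conv}(S)$. Every extreme point of $P$ lies in $S$. So whenever the hypotheses of Theorem 2.3 hold for $P$, the theorem gives an FPTAS for minimizing $f$ over $S$.

For paths and cuts, efficient linear minimization is available for nonnegative costs but not for arbitrary ones. This suffices, because all our weights are positive.

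**Corollary 3.1** *Let $k$ be a constant and let $A$ have nonnegative integer entries. Suppose that $f(x)=g(A^Tx)$ is quasi-concave on $P=\operatorname{conv}(S)$ and satisfies (P1)–(P3). If nonnegative linear costs can be minimized over $S$ in polynomial time, then there is an FPTAS for minimizing $f$ over $S$.*

*Proof:* By integrality and (P3), condition (2.1) already holds with $R$ equal to the largest column sum of $A$. No change of units is needed, and $\log R$ is polynomial in the input size. Every cost vector $Aw$ in Step 2 is nonnegative, so the given routine finds $x_w\in S$. The proofs of Section 2 apply unchanged. ∎

For example, $g(y)=y_1\cdots y_k$ satisfies (P1) and (P2) with $c=k$. It is quasi-concave on the positive orthant because its logarithm is concave. We thus recover the applications in [3]: an FPTAS for minimizing a product of a constant number of linear costs over the spanning trees, perfect matchings, $s$-$t$ paths or $s$-$t$ cuts of a graph. Here the edge costs are nonnegative integers, and each of the $k$ total costs is positive on every feasible solution.

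## 4 Conclusions

The theorem of Goyal and Ravi follows from the separating hyperplane theorem and inequality (2.2). The proof uses quasi-concavity only on $P$, and it does not require $g$ to be differentiable or strictly increasing. The function $g$ enters the algorithm only through the constant $c$ and the comparisons in Step 3. Consequently, once $P$, $A$, $c$ and $\epsilon$ are fixed, the same list of extreme points contains a $(1+\epsilon)$-approximate minimizer of every objective that satisfies the assumptions.

## References

[1] I. Diakonikolas. *Approximation of Multiobjective Optimization Problems*. PhD thesis, Columbia University, 2011.

[2] I. Diakonikolas and M. Yannakakis. Succinct approximate convex Pareto curves. In *Proceedings of the 19th ACM-SIAM Symposium on Discrete Algorithms*, pages 74–83, 2008.

[3] V. Goyal and R. Ravi. An FPTAS for minimizing a class of low-rank quasi-concave functions over a convex set. *Operations Research Letters*, 41(2):191–196, 2013.

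[4] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[5] S. Helfrich, A. Herzel, S. Ruzika, and C. Thielen. An approximation algorithm for a general class of multi-parametric optimization problems. arXiv:2109.10076, 2021.

[6] S. Helfrich, S. Ruzika, and C. Thielen. Efficiently constructing convex approximation sets in multiobjective optimization problems. arXiv:2305.15166, 2023.

[7] W. Kern and G. Woeginger. Quadratic programming and combinatorial minimum weight product problems. *Mathematical Programming*, 110(3):641–649, 2007.

[8] T. Matsui. NP-hardness of linear multiplicative programming and related problems. *Journal of Global Optimization*, 9(2):113–119, 1996.

[9] S. Mittal and A.S. Schulz. An FPTAS for optimizing a class of low-rank functions over a polytope. *Mathematical Programming*, 141:103–120, 2013.

[10] L. Nemesch, S. Ruzika, C. Thielen, and A. Wittmann. A polynomial-time inner approximation algorithm for multi-objective and parametric optimization. *INFORMS Journal on Computing*, doi:10.1287/ijoc.2025.1308. Also arXiv:2504.19677.

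[11] C.H. Papadimitriou and M. Yannakakis. On the approximability of trade-offs and optimal access of web sources. In *Proceedings of the 41st IEEE Symposium on Foundations of Computer Science*, pages 86–92, 2000.

[12] R.T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.
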